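# A Short Proof of Strong BD-Regularity for Sparse Programs Governed by Symmetric Cone Constrained Generalized Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short proof of the main theorem of Cheng and Tang, on the strong BD-regularity of the smoothed optimality system of a sparse program with symmetric cone constraints. As in their proof, the reformulated problem has twice continuously differentiable data, and strict complementarity and the second-order sufficient conditions hold. One chain-rule identity replaces their block Jacobian computation, and no spectral derivative formula is needed. The argument determines the kernel of every limiting Jacobian. Under the stated hypotheses, strong BD-regularity is therefore equivalent to the basic constraint qualification, which is strictly weaker than the rank condition used in the original proof.

**Keywords:** sparse program; symmetric cone; strict complementarity; smoothing Newton method; BD-regularity

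**MSC:** 49M15; 65K05; 90C33

## 1. Introduction

Sparse solutions of equilibrium constrained problems are often sought by adding an $l_1$ penalty. Cheng and Tang [1] studied the model

$$
(P)\qquad \min\ f(x,y)+\gamma\|x\|_1\quad\text{s.t.}\quad 0\in\phi(x,y)+\mathcal N_{\Gamma(x,y)}(y),
$$

where $x\in\mathbb R^n$, $y\in\mathbb R^m$, $\gamma\ge0$ and $\Gamma(x,y)=\{q\in\mathbb R^m\mid g(x,y,q)\in\mathcal K\}$. Here $\mathcal K\subset\mathbb R^n$ is the cone of squares of a Euclidean Jordan algebra with product $\circ$ and unit $e$. Throughout, $\mathcal N$ is the limiting normal cone, $\mathcal J$ denotes a Jacobian, and $\Pi$ is the projection onto $\mathcal K$.

Put $z=(x,y,\xi)$ with $\xi\in\mathbb R^n$, and

$$
G(x,y)=g(x,y,y),\qquad F(z)=\phi(x,y)+\mathcal J_3g(x,y,y)^T\xi,\qquad \tau(z)=-\xi-G(x,y).
$$

When the partial Jacobian $\mathcal J_3g$ has full row rank, the constraint of $(P)$ is written in [1] as $H(z)=0$, or equivalently as $\Psi(z)\in\Omega$, where

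$$
H(z)=\big(F(z),\ \xi+\Pi(\tau(z))\big),\qquad \Psi(z)=\big(F(z),\ \tau(z),\ -\xi\big),\qquad \Omega=\{0\}\times\operatorname{gph}\Pi. \tag{1}
$$

The optimality conditions are then smoothed into an equation $E=0$, to which the Newton method of Qi, Sun and Zhou [2] is applied. The main result, Theorem 4 of [1], asserts that $E$ is strongly BD-regular under second-order sufficient conditions, which by definition include strict complementarity. Its proof also invokes a rank condition, Assumption 3 of that paper.

The closest earlier work is that of Wu, Zhang and Zhang [3]. They proved the corresponding result for second-order cones under strict complementarity and a linear independence constraint qualification. Yan and Fukushima [4] studied smoothing for programs with symmetric cone complementarity constraints. For the nonnegative orthant, Harder, Mehlitz and Wachsmuth [5] analyzed a different Newton system that does not require strict complementarity. Recently, Hou, Peng and Ding [6] treated the semidefinite case by an augmented Lagrangian method.

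The only proof of the theorem for general symmetric cones that I know is the one in [1]. It forms a $5\times5$ block Jacobian, extracts five linearized equations, and combines them in two chains of substitutions to recover the critical cone and the Hessian of the Lagrangian. The proof below combines the equations *before* differentiating. This gives one identity, whose value supplies the critical direction and whose derivative supplies the Hessian. The smoothness of the projection, used without proof in [1], follows from the inverse function theorem.

The tools are classical. The closing quadratic form argument is the usual one for a KKT matrix [7, Lemma 16.1], also used in [5]. Lemma 1 is covered by the theory of Löwner operators of Sun and Sun [8], and studying the square root through the squaring map is a familiar device; compare [9]. Both steps are proved here directly.

Section 2 introduces the perturbation problem, and Section 3 treats its optimality conditions. Section 4 proves the theorem. Section 5 gives examples concerning the hypotheses, which the proof does not use.

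## 2. Perturbation Approach

Following [1], consider

$$
(P_\epsilon)\qquad \min\ \hat f(z,\epsilon):=f(x,y)+\gamma\sum_{i=1}^n\sqrt{x_i^2+\epsilon^2}\quad\text{s.t.}\quad H(z)=0.
$$

Fix $\epsilon^*\ge0$ and a feasible point $z^*$, and write $\tau^*=\tau(z^*)$. The symbols $\nabla$ and $\nabla^2$ refer to $z$. The maps $f$, $F$ and $G$ are assumed to be $C^2$ near the reference point. For $F$ this is implicit in [1], where its second derivatives enter every limiting Jacobian, and Example 2 shows that it cannot be omitted.

The derivatives of $\hat f$ written in [1] can fail to exist when $\epsilon^*=0$ and $x^*$ has a zero entry. To include these points, set

$$
I=\{i\mid x_i^*=\epsilon^*=0\},\qquad p(z,\epsilon)=\gamma\sum_{i\in I}\sqrt{x_i^2+\epsilon^2},\qquad f_0=\hat f-p.
$$

Then $f_0$ is $C^2$ near $(z^*,\epsilon^*)$ and $p$ is convex in $z$. At that point, $\nabla\hat f$ stands for $\nabla f_0$ plus any fixed subgradient of $p(\cdot,\epsilon^*)$. Also, $\nabla^2\hat f$ stands for $\nabla^2f_0$, since the Hessian of the $l_1$ norm vanishes wherever it exists. If $I=\emptyset$, then $p=0$ and these are the ordinary derivatives.

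## 3. Optimality Conditions for the Perturbation Problem

The following standard facts are used [8,10]:

- The inner product satisfies $\langle a\circ b,c\rangle=\langle a,b\circ c\rangle$, and $\mathcal K$ is a self-dual closed convex cone.
- Each element of $\mathcal K$ has a unique square root in $\mathcal K$, and $\Pi(t)=\frac12(t+\sqrt{t^2})$.

As for any closed convex cone, $\Pi$ is the gradient of $\frac12\|\Pi\|^2$. Hence $\mathcal J\Pi$ is symmetric wherever $\Pi$ is smooth.

The three assumptions of [1, Section 3] are as follows. Multipliers are written $\zeta=(u,v,w)\in\mathbb R^m\times\mathbb R^n\times\mathbb R^n$.

**Assumption 1** (strict complementarity). $G(x^*,y^*)-\xi^*\in\operatorname{int}\mathcal K$.

**Assumption 2** (basic constraint qualification, as in [11, Theorem 6.14]). The set

$$
M:=\{\zeta\in\mathcal N_\Omega(\Psi(z^*))\mid\mathcal J\Psi(z^*)^T\zeta=0\}
$$

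equals $\{0\}$.

**Assumption 3.** The Jacobian of $(F,G)$ with respect to $(x,y)$ has full row rank at $z^*$.

Assumption 3 implies Assumption 2. Indeed,

$$
\mathcal J\Psi^T\zeta=\big(\mathcal J_{x,y}F^Tu-\mathcal JG^Tv,\ \ \mathcal J_3g\,u-v-w\big),
$$

and under Assumption 3 the vanishing of this vector gives first $u=v=0$ and then $w=0$.

The smoothing of the projection used in [1] is

$$
\Phi_\mu(t)=\tfrac12\Big(t+\sqrt{t^2+\mu^2e}\Big),\qquad \Phi_0=\Pi.
$$

**Lemma 1.** *Under Assumption 1, the map $(\mu,t)\mapsto\Phi_\mu(t)$ is $C^\infty$ near $(0,\tau^*)$.*

**Proof.** Let $a=\sqrt{(\tau^*)^2}$. Feasibility gives $-2\xi^*=\tau^*+a$, so $a=G(x^*,y^*)-\xi^*\in\operatorname{int}\mathcal K$. The derivative of the squaring map at $a$ is $b\mapsto2a\circ b$. It is injective: for $b\ne0$ we have $b^2\in\mathcal K\setminus\{0\}$, so $\langle a\circ b,b\rangle=\langle a,b^2\rangle>0$ by self-duality. Thus squaring has a $C^\infty$ local inverse, defined near $(\tau^*)^2$ and with values in $\operatorname{int}\mathcal K$. By uniqueness, this inverse is the square root. $\square$

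### 3.1. The First-Order Conditions

Let Assumption 1 hold. For $(\mu,z)$ near $(0,z^*)$, define

$$
S(z,\zeta)=\mathcal J\Psi(z)^T\zeta,\qquad R_\mu(z,\zeta)=-\mathcal J\Phi_\mu(\tau(z))w-v,
$$

where $\mathcal J\Phi_\mu$ is the Jacobian in $t$. By Lemma 1, $\operatorname{gph}\Pi$ is locally the graph of a smooth map, so

$$
\zeta\in\mathcal N_\Omega(\Psi(z^*))\iff R_0(z^*,\zeta)=0. \tag{2}
$$

**Definition 1.** The point $z^*$ is *M-stationary* for $(P_{\epsilon^*})$ with multiplier $\zeta^*$ if $\zeta^*\in\mathcal N_\Omega(\Psi(z^*))$ and $\nabla\hat f(z^*,\epsilon^*)+S(z^*,\zeta^*)=0$.

**Lemma 2.** *Under Assumption 1, for all $z$ near $z^*$ and all $\zeta$,*

$$
\mathcal JH(z)^T(u,-w)=S(z,\zeta)+\mathcal J\tau(z)^TR_0(z,\zeta). \tag{3}
$$

**Proof.** By (1), both sides equal $\mathcal JF^Tu-\mathcal J\tau^T\mathcal J\Pi(\tau)w-(0,0,w)$. $\square$

### 3.2. The Second-Order Sufficient Conditions

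The Lagrangian of [1] is $\mathcal L(z,u,w)=\hat f(z,\epsilon^*)+\langle(u,-w),H(z)\rangle$. Under Assumption 1, put

$$
A=\mathcal JH(z^*),\qquad Q=\nabla^2\mathcal L(z^*,u^*,w^*),\qquad \mathcal C=\{h\mid Ah=0,\ \nabla\hat f(z^*,\epsilon^*)^Th\le0\}.
$$

**Definition 2.** The *second-order sufficient conditions* for $(P_{\epsilon^*})$ hold at $(z^*,\zeta^*)$ if Assumption 1 holds, $z^*$ is M-stationary with multiplier $\zeta^*$, and $h^TQh>0$ for all $h\in\mathcal C\setminus\{0\}$.

Definition 2 of [1] also requires full row rank of $\mathcal J_3g$ and uniqueness of $\xi^*$. Neither is needed below.

## 4. The Smoothing Newton System

With $Z=(\epsilon,\mu,z,\zeta)$ and $H_\mu(z)=\big(F(z),\ \xi+\Phi_\mu(\tau(z))\big)$, the map of [1, Section 4] is

$$
E(Z)=\big(\epsilon,\ \ \mu,\ \ H_\mu(z),\ \ \nabla\hat f(z,\epsilon)+S(z,\zeta),\ \ R_\mu(z,\zeta)\big).
$$

The set $\partial_BE(Z^*)$ consists of the limits of $\mathcal JE(Z^k)$ along sequences $Z^k\to Z^*$ of points of differentiability. The map $E$ is *strongly BD-regular* at $Z^*$ if all these matrices are nonsingular.

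**Theorem 1.** *Let $f,F,G$ be $C^2$ near the reference point, let $\epsilon^*\ge0$, and let the second-order sufficient conditions for $(P_{\epsilon^*})$ hold at $(z^*,\zeta^*)$. Put $Z^*=(\epsilon^*,0,z^*,\zeta^*)$. Then $\partial_BE(Z^*)$ is nonempty, and each of its elements $V$ satisfies*

$$
\ker V=\{(0,0,0)\}\times M.
$$

*Hence $E$ is strongly BD-regular at $Z^*$ if and only if Assumption 2 holds. In particular, it is so under Assumption 3.*

Theorem 4 of [1] is the last assertion with $\epsilon^*=0$.

**Proof.** By Lemma 1, every term of $E$ other than $\nabla p$ is $C^1$ near $Z^*$. If $I\ne\emptyset$, the derivative of $\nabla p$ vanishes where $\epsilon=0$ and $x_i\ne0$ for all $i\in I$. So $\partial_BE(Z^*)$ is nonempty in either case.

Fix $V\in\partial_BE(Z^*)$. By the first two components of $E$, every kernel vector has the form $d=(0,0,h,\Delta\zeta)$. For any $d$ of this form,

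$$
Vd=\big(0,\ \ 0,\ \ Ah,\ \ (\nabla^2f_0+D)h+\dot S,\ \ \dot R_0\big). \tag{4}
$$

Here a dot denotes the derivative at $(z^*,\zeta^*)$ along $(h,\Delta\zeta)$. The matrix $D$ is a limit of Hessians $\nabla^2p$, so it is positive semidefinite.

Suppose $Vd=0$. Then $Ah=0$ and $\dot R_0=0$, while $R_0(z^*,\zeta^*)=0$ by (2). Thus the last term of (3) vanishes at $(z^*,\zeta^*)$, and so does its derivative along $(h,\Delta\zeta)$.

*Evaluating* (3) and using stationarity gives $\nabla\hat f=-A^T(u^*,-w^*)$. Hence $\nabla\hat f^Th=0$ and $h\in\mathcal C$.

*Differentiating* (3) gives $(Q-\nabla^2f_0)h+A^T(\Delta u,-\Delta w)=\dot S$. The fourth component of (4) therefore reads

$$
(Q+D)h+A^T(\Delta u,-\Delta w)=0.
$$

Multiplying by $h^T$ yields $h^TQh=-h^TDh\le0$, so $h=0$.

Finally, $S$ and $R_0$ are linear in $\zeta$, so for $h=0$ Equation (4) becomes

$$
Vd=\big(0,\ 0,\ 0,\ S(z^*,\Delta\zeta),\ R_0(z^*,\Delta\zeta)\big).
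$$

By (2), this vanishes exactly when $\Delta\zeta\in M$. $\square$

**Remark 1.** If $I=\emptyset$, then $E$ is $C^1$ near $Z^*$ and $\partial_BE(Z^*)=\{\mathcal JE(Z^*)\}$. If $I\ne\emptyset$ and $\gamma>0$, the term $x_i/\sqrt{x_i^2+\epsilon^2}$ prevents $E$ from extending continuously to $Z^*$. Theorem 1 still covers every limiting Jacobian, but convergence rate results that assume semismoothness do not apply at such a point.

## 5. Examples

In both examples $\mathcal K=\mathbb R_+$ and $\mathcal J_3g$ has full row rank. The examples are local, so the level-boundedness required in [1] can be arranged by changing the data away from the reference point.

**Example 1** (the constraint qualification). Let $n=m=1$, $\epsilon^*=0$ and

$$
g(x,y,q)=1+q-y,\qquad \phi=\alpha y,\qquad f=(x-1)^2+y^2-\gamma x.
$$

Take $z^*=(1,0,0)$ and $\zeta^*=0$. Then $G\equiv1$, $H=(\alpha y+\xi,\ \xi)$ near $z^*$, and $Q=\operatorname{diag}(2,2,0)$. The second-order sufficient conditions hold for every $\alpha$, and $M=\{(u,0,u)\mid\alpha u=0\}$.

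For $\alpha=0$, the matrix $\mathcal JE(Z^*)$ is singular. A constraint qualification must therefore be understood in [1, Theorem 4], although that statement does not repeat one.

For $\alpha=1$, Assumptions 1 and 2 hold, but Assumption 3 fails because $\mathcal JG=0$. Thus Assumptions 1 and 2 do not imply Assumption 3, contrary to a remark in [1, Section 3]. Theorem 1 covers this case and the original proof does not.

The value of $\epsilon$ must also agree in the hypothesis and the conclusion. Take $\alpha=1$ and $\gamma,\epsilon_1>0$, and replace $f$ by $y^2-\gamma x/\sqrt{1+\epsilon_1^2}$. The second-order sufficient conditions for $(P_{\epsilon_1})$ hold at $(z^*,0)$, yet the $x$-column of $\mathcal JE(0,0,z^*,0)$ is zero.

**Example 2** (the smoothness of $F$). Define $\psi$ by $\psi(1)=\psi'(1)=0$ and $\psi'(1+t)=t+2t^2\sin(1/t)$ for $t\ne0$. Then $\psi''(1)=1$, while $\psi''(1+t)=1+4t\sin(1/t)-2\cos(1/t)$ has zeros $t_k\to0$. Let $n=1$, $m=2$, $\epsilon^*=0$ and

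$$
g(x,y,q)=q_1+\int_x^{x+q_2-y_2}\psi(s)\,ds,\qquad \phi=(x,y_2),\qquad f=y_2-\gamma x.
$$

These data are $C^2$, but $F=(x+\xi,\ y_2+\psi(x)\xi)$ is not.

Take $z^*=(1,0,0,-1)$, $u^*=(0,-1)$ and $v^*=w^*=0$. This point is M-stationary and satisfies Assumptions 1–3. Near $z^*$ we have $H=(F,-y_1)$ and $\mathcal L(z,u^*,w^*)=-\psi(x)\xi$. The cone $\mathcal C$ is the line spanned by $h=(1,0,0,-1)$, and $h^TQh=1$. Nevertheless, the limit of $\mathcal JE$ along $x=1+t_k$, with the other variables fixed, annihilates $(0,0,h,0)$. So the existence of the Hessian at $z^*$ alone is not enough.

## 6. Conclusions

For $C^2$ data $f,F,G$, the regularity theorem of Cheng and Tang follows from the smoothness of the square root inside the cone and from identity (3). Under strict complementarity and the second-order sufficient conditions, the same argument shows that the basic constraint qualification is both necessary and sufficient for strong BD-regularity, on every symmetric cone.

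## References

1. Cheng, C.; Tang, L. A smoothing method for sparse programs by symmetric cone constrained generalized equations. *Mathematics* **2023**, *11*, 3719.
2. Qi, L.; Sun, D.; Zhou, G. A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities. *Math. Program.* **2000**, *87*, 1–35.
3. Wu, J.; Zhang, L.; Zhang, Y. A smoothing Newton method for mathematical programs governed by second-order cone constrained generalized equations. *J. Glob. Optim.* **2013**, *55*, 359–385.
4. Yan, T.; Fukushima, M. Smoothing method for mathematical programs with symmetric cone complementarity constraints. *Optimization* **2011**, *60*, 113–128.
5. Harder, F.; Mehlitz, P.; Wachsmuth, G. Reformulation of the M-stationarity conditions as a system of discontinuous equations and its solution by a semismooth Newton method. *arXiv* **2020**, arXiv:2002.10124.
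6. Hou, W.; Peng, Y.; Ding, C. An inexact augmented Lagrangian method for semidefinite complementarity optimization with applications. *arXiv* **2026**, arXiv:2611.14885.
7. Nocedal, J.; Wright, S.J. *Numerical Optimization*, 2nd ed.; Springer: New York, NY, USA, 2006.
8. Sun, D.; Sun, J. Löwner's operator and spectral functions in Euclidean Jordan algebras. *Math. Oper. Res.* **2008**, *33*, 421–445.
9. Sun, D.; Sun, J. Semismooth matrix-valued functions. *Math. Oper. Res.* **2002**, *27*, 150–169.
10. Faraut, J.; Korányi, A. *Analysis on Symmetric Cones*; Clarendon Press: Oxford, UK, 1994.
11. Rockafellar, R.T.; Wets, R.J.-B. *Variational Analysis*; Springer: Berlin, Germany, 1998.
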